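# Undecidability of Symmetric Families of Inequalities on Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filmus gave a method for proving symmetric inequalities on submodular functions for ground sets of all sizes at once. We show that no algorithm decides whether such a family of inequalities is valid. This holds when the ground set consists of a fixed finite set and a growing number of pairs, the group permutes the pairs, and the inequality has finitely many terms with constant rational coefficients. If single elements are permuted instead of pairs, the problem is decidable.

We deduce that it is undecidable whether a random set algorithm for unconstrained maximization of non-negative submodular functions has approximation ratio at least $1/12$ for every $n$. The algorithms in question pick one of finitely many distributions, and then sample $n$ blocks of fixed size independently from it. The result concerns the exact threshold, and we prove no gap.

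*Keywords:* inequalities, submodularity, undecidability, random set algorithm

## 1. Introduction

A function $f\colon 2^{\mathcal U}\to\mathbb R$ on a finite ground set $\mathcal U$ is *submodular* if

$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B),\qquad A,B\subseteq\mathcal U. \tag{1}$$

The analysis of an algorithm for maximizing such a function often rests on a linear inequality which holds for ground sets of every size. For example, Feige, Mirrokni and Vondrák [1] show that a uniformly random set $R$ satisfies, for every $P\subseteq\mathcal U$,

$$\mathbb E f(R)\ge \tfrac14\bigl(f(\emptyset)+f(P)+f(\mathcal U\setminus P)+f(\mathcal U)\bigr). \tag{2}$$

In particular, $\mathbb E f(R)\ge\frac14\max f$ when $f$ is non-negative.

Filmus [2] proves inequalities of this kind by combining uncrossing with the action of a permutation group. His examples involve two kinds of symmetry. In the first, the ground set is divided into parts which are permuted separately. In the second, which arises from partition constraints, the group permutes pairs $\{S_i,O_i\}$. On any single ground set, validity is a linear programming question. We ask whether some method can always settle all sizes at once.

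For separately permuted parts and a fixed number of orbits, there is such a method (Proposition 5). For the second kind of symmetry there is none. We prove that the following problems are undecidable.

1. Does a given symmetric inequality, on pairs together with a fixed finite set, hold for all sizes (Theorem 6)?
2. Does a given symmetric random set, on quadruples together with a fixed finite set, satisfy (2) for a prescribed invariant $P$ and all sizes (Theorem 9)?
3. Does a given symmetric random set, on blocks of a certain fixed size, satisfy $\mathbb E f(R)\ge\frac1{12}\max f$ for all non-negative submodular $f$ and all sizes (Theorem 10)?

The idea of the proof is as follows. After averaging over the group, a submodular function becomes a finite collection of functions on a tetrahedron, one for each set of fixed elements. We use the fixed elements to impose linear constraints among these functions. The four ways of adding an element to a pair give four directions in three-dimensional space. A function can be forced to be affine along any three of them, and combinations of such functions include all quadratic polynomials. This lets us test linear equations, and hence run a counter machine.

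**Organization.** The tools for imposing constraints are developed in §2, which ends with the decidable case. The three undecidability theorems are proved in §3.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $A+u=A\cup\{u\}$, and use $\mathbf 1[\cdot]$ for indicators. A *square* consists of four sets $A,A+u,A+v,A+u+v$, the last of which is its *top*. Its *slack* is $f(A+u)+f(A+v)-f(A)-f(A+u+v)$. A function is submodular iff all slacks are non-negative, and *modular* iff all of them vanish. A *directed cut function* is a non-negative combination of the submodular functions $\mathbf 1[u\in A,v\notin A]$. Completeness for the class co-r.e. refers to many-one reductions.

## 2. Method

We first define symmetric inequalities (§2.1). We then show how to impose constraints on functions using finitely many terms (§2.2), and give two examples of properties that can be forced (§2.3). Separately permuted parts are treated in §2.4.

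### 2.1. Setup

The ground set is $\mathcal U=C\cup([N]\times T)$, where $C$ and $T$ are finite. The symmetric group on $[N]$ fixes $C$ and permutes the *blocks* $\{i\}\times T$. The *type* of block $i$ in a set $A$ is $\{t:(i,t)\in A\}$. The *profile* of $A$ is the distribution of the type of a uniformly random block.

For $Z\subseteq C$ and a distribution $\mu$ on $2^T$, the *term* $F(Z,\mu)$ is $\mathbb E f(A)$, where $A\cap C=Z$ and the rest of $A$ is sampled in one of two ways. Both depend on a parameter $n\ge1$.

- *Independent sampling.* There are $N=n$ blocks, whose types are drawn independently from a fixed rational distribution $\mu$.
- *Exact sampling.* There are $N=N_0n$ blocks, for a given $N_0$, and $A$ is uniform over the orbit of sets with profile $\mu$. The number of blocks of each type is a given affine function of $n$ with integer coefficients.

A *form* is a finite linear combination of terms, with rational coefficients that do not depend on $n$. It is *valid* if it is non-negative for every $n$ and every submodular $f$. A *symmetric random set* is a finite mixture, with constant rational weights, of random sets as above.

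A *model* is the array $F$ obtained from a submodular function. For independent sampling we also allow pointwise limits of such arrays. A form which is negative on some model is not valid.

**Coordinates.** Until §2.4 we take $T=\{S,O\}$. For $x\in\mathbb R^3$, put

$$\mu_x(\emptyset)=\frac{12-x_1-x_3}{48},\quad \mu_x(\{S\})=\frac{12+x_1-x_2}{48},\quad \mu_x(\{S,O\})=\frac{12+x_2}{48},\quad \mu_x(\{O\})=\frac{12+x_3}{48},$$

and write $F(Z,x)=F(Z,\mu_x)$. Let $\Delta$ be the tetrahedron on which $\mu_x\ge0$. Note that $-12\le x_3\le36$ on $\Delta$. The vertices at which all blocks are empty and all blocks are full are denoted $\bot$ and $\top$.

For independent sampling, let $X=\Delta$. For exact sampling we assume that $48^2$ divides $N_0$, and let $X=\Delta\cap\delta\mathbb Z^3$, where $\delta=48/N$. In both cases, $Q=X\cap[-3,3]^3$.

The four *directions* are the standard basis vectors $e_1,e_2,e_3$ and $e_4=e_1+e_2-e_3$. They move mass along $\emptyset\to\{S\}$, $\{S\}\to\{S,O\}$, $\emptyset\to\{O\}$ and $\{O\}\to\{S,O\}$, respectively. Any three of them form a basis of $\mathbb Z^3$.

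A continuous function $G$ on $X$ is *diminishing* if

$$G(x+su)+G(x+tv)\ge G(x)+G(x+su+tv)$$

whenever $u,v$ are directions (possibly equal), $s,t\ge0$, and all four points lie in $X$. Such a function is concave along each direction.

If $f$ is submodular then each $F(Z,\cdot)$ is diminishing. Indeed, sample $A$ at $x$, and mark two disjoint random collections of blocks on which to perform the moves $su$ and $tv$. There is enough mass for this since the four points lie in $X$. The two moves produce sets sampled at $x+su$ and $x+tv$. Their intersection is $A$ and their union is sampled at $x+su+tv$, so (1) applies.

A smooth function $G$ on $\mathbb R^3$ is *smoothly diminishing* if $\partial_u\partial_vG\le0$ on $\Delta$ for all directions $u,v$.

A *system* consists of finitely many unknown functions and finitely many constraints

$$G_1+\dots+G_r\ge H_1+\dots+H_r, \tag{3}$$

where the $G_i,H_i$ are unknowns, not necessarily distinct. A *solution* assigns smoothly diminishing functions to the unknowns so that the constraints hold throughout $X$. For exact sampling, this refers to one particular $n$.

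### 2.2. Method

Every system can be simulated by fixed elements.

**Proposition 1.** *Given a system, one can compute a set $C$, a valid form $D$, and for each unknown $G$ an expression $G^F(x)=F(Z',x)-F(Z,\bot)$ with $Z,Z'\subseteq C$, such that the following hold for both kinds of sampling.*

*(a) If $f$ is submodular, the functions $G^F$ are diminishing and satisfy every constraint on $Q$ up to an additive error $D$.*

*(b) For every solution there are a model and an affine function $\lambda$ such that $D=0$ and $G^F=G+\lambda$ for all unknowns $G$.*

*(c) If $f$ is modular, then $D=0$ and all the $G^F$ are the same affine function.*

We need an interpolation lemma. For $k\in[4]$, let

$$\Pi_k=\Bigl\{\sum_{j\ne k}t_je_j:|t_j|\le6\Bigr\},$$

so that $[-3,3]^3\subseteq\Pi_k\subseteq\Delta$. Let $I_kG$ be the polynomial which is affine in each $t_j$ and agrees with $G$ on the eight vertices of $\Pi_k$. Put $E_k(G)=G(0)-I_kG(0)$, a linear combination of nine values of $G$.

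**Lemma 2.** *If $G$ is diminishing, then $0\le G-I_kG\le8E_k(G)$ on $X\cap\Pi_k$.*

*Proof.* The function $\varphi=G-I_kG$ is concave in each $t_j$ and vanishes at the vertices, so $\varphi\ge0$. Compare a point with its reflection under $t_j\mapsto-t_j$. By concavity and non-negativity, the value at the point is at most twice the value at their midpoint. Doing this for all three coordinates gives $\varphi\le8\varphi(0)$. $\square$

*Proof of Proposition 1.* We rewrite the system twice, and then define $C$.

**Two terms on each side.** Replace (3) by the constraints

$$W_{i-1}+G_i\ge W_i+H_i,\qquad i\in[r],$$

where $W_0,\dots,W_{r-1}$ are new unknowns and $W_r=W_0$. Their sum is (3). A solution extends by setting $W_i=\sum_{j\le i}G_j+\sum_{j>i}H_j$ for $i<r$.

**Levels.** Give all current unknowns *level* $0$. Add unknowns $L_\sigma$ of level $\sigma$, for $\sigma=\pm2,\pm3$. For each constraint $G+G'\ge H+H'$, add unknowns $H_+,H_-$ of levels $1,-1$, and replace the constraint by the three *rules*

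$$G+G'\ge H_++H_-,\qquad H_++L_2\ge L_3+H,\qquad H_-+L_{-2}\ge H'+L_{-3}. \tag{4}$$

Add one further rule, $L_2+L_{-2}\ge L_3+L_{-3}$. In every rule, the first unknown on the right has higher level than both unknowns on the left, and the second has lower level than both.

**Fixed elements.** Let $C_0$ contain an element $v_G$ for each unknown $G$, and elements $\alpha_\rho,\beta_\rho,\gamma_\rho$ for each rule $\rho$. Let $C=C_0+b$, where $b$ is new. We label some subsets of $C_0$ by unknowns.

- The *hub* $\{v_G\}$ has label $G$.
- For a rule $\rho$ reading $G+G'\ge H+H'$, the four *corners* $\{\gamma_\rho,\alpha_\rho\}$, $\{\gamma_\rho,\beta_\rho\}$, $\{\gamma_\rho\}$, $\{\gamma_\rho,\alpha_\rho,\beta_\rho\}$ have labels $G,G',H,H'$. They form the *square of $\rho$*.
- For a corner $Z$ with label $G$, the *link* $Z+v_G$ has label $G$.

For $Z\subseteq C_0$, put $K_Z(x)=F(Z+b,x)-F(Z,\bot)$, and define $G^F=K_{\{v_G\}}$. These functions are diminishing.

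**Parts (a) and (c).** For $Z\subseteq Z'\subseteq C_0$, the marginal value of $Z'\setminus Z$ decreases as other elements are added. Hence

$$0\le K_Z(x)-K_{Z'}(x)\le K_Z(\top)-K_{Z'}(\top). \tag{5}$$

Let $D_0$ be the sum of the following valid forms: the right-hand side of (5), for each link $Z'$ and with $Z$ either its hub or its corner; and the slack of $F(\cdot,\bot)$ on the square of each rule.

The function $Z\mapsto F(Z+b,x)$ is submodular. So the functions $K_Z$ at the corners of a rule satisfy that rule up to the corresponding slack. By (5), the functions $G^F$ satisfy every rule on $X$ up to an error $D_0$.

In particular, $\Lambda=L_2^F+L_{-2}^F-L_3^F-L_{-3}^F$ is at least $-D_0$. Thus

$$D_1=8E_4(L_2^F)+8E_4(L_{-2}^F)+\sum_{w\text{ vertex of }\Pi_4}(\Lambda(w)+D_0)$$

is valid, and Lemma 2 gives $\Lambda\le D_1$ on $Q$. Summing (4), each two-term constraint holds on $Q$ up to an error $3D_0+D_1$. Part (a) follows with $D=r(3D_0+D_1)$, where $r$ is the largest length in (3).

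If $f$ is modular, then $K_Z$ is affine and does not depend on $Z$. This gives (c).

**Part (b).** Let $\ell(x)$ be one plus the expected size of a type drawn from $\mu_x$. It is affine, strictly increasing along each direction, and at least $\ell(\bot)=1$ on $\Delta$. Extend the solution by

$$L_\sigma=\sigma M\ell,\qquad H_+=H+M\ell,\qquad H_-=H'-M\ell.$$

All rules are then satisfied on $X$.

We also use the functions $\sigma M\ell$ for $\sigma=\pm\frac12,\dots,\pm\frac72$, to which we give level $\sigma$. Say that one function *dominates* another if their difference is non-negative and non-decreasing along each direction on $\Delta$. Choose $M$ so large that each of our functions dominates all those of lower level.

For $Z\subseteq C_0$, consider the labels of all labelled subsets of $Z$, and define $\Gamma_Z$ as follows.

- If there are no labels, $\Gamma_Z=\frac72M\ell$.
- If exactly one of these unknowns has minimum level, $\Gamma_Z$ is the function assigned to it.
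- If several distinct unknowns have the minimum level $\sigma$, then $\Gamma_Z=(\sigma-\frac12)M\ell$.

Enlarging $Z$ either leaves $\Gamma_Z$ unchanged or lowers its level. So $\Gamma_Z$ dominates $\Gamma_{Z'}$ whenever $Z\subseteq Z'$.

If $Z$ is itself labelled, then $\Gamma_Z$ is the function assigned to its label. Indeed, any labelled subset of $Z$ with a different label is a smaller corner of the same rule, and so has higher level.

Next, let $c(Z)=-2|Z|^2+\chi(Z)$, where $\chi(Z)=(-1)^{|Z|-1}$ for corners and $\chi(Z)=0$ otherwise. The first summand has slack $4$ on every square. Only the squares of rules consist of four corners. Hence $c$ has slack $0$ on the squares of rules, and slack at least $1$ on all others. For $Z\subseteq C_0$, define

$$\Phi(Z,x)=\kappa c(Z)+4M(\ell(x)-1),\qquad \Phi(Z+b,x)=\kappa c(Z)+\Gamma_Z(x).$$

For a set $A$ with profile $\mu_x$, let $f(A)=\Phi(A\cap C,x)-\kappa'x_2$. We check the slack for each kind of pair $u,v$, choosing first $\kappa$ and then $\kappa'$ large.

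- *Both lie in $C_0$.* If $b$ is absent, the slack is that of $\kappa c$. If $b$ is present, the square of a rule has non-negative slack since the rule holds on $X$. The other squares have positive slack for large $\kappa$.
- *One is $b$ and the other lies in $C_0$.* The value $\Gamma_Z(x)$ is non-increasing in $Z$.
- *One lies in $C$ and the other in a block.* For $Z\subseteq Z'\subseteq C$, the difference $\Phi(Z,\cdot)-\Phi(Z',\cdot)$ is non-decreasing along each direction.
- *They lie in different blocks.* Each $\Phi(Z,\cdot)$ is smoothly diminishing.
- *They form a block.* The term $-\kappa'x_2$ contributes $48\kappa'/N$. Since $\Phi$ is Lipschitz on $\Delta$, it contributes $O(1/N)$. So one value of $\kappa'$ works for all $N$.

Thus $f$ is submodular. For exact sampling, $F(Z,x)=\Phi(Z,x)-\kappa'x_2$. For independent sampling the same holds in the limit $n\to\infty$, by the law of large numbers. In this model $K_Z=\Gamma_Z-\kappa'(x_2+12)$, and consequently $D_0=D_1=0$. $\square$

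Obtaining submodular functions from smooth functions of the profile is a standard device in lower bounds for submodular maximization [3].

### 2.3. Examples

We give two properties which can be forced using finitely many values. In both lemmas $\eta\ge0$. When we apply them, $\eta$ will be the form $D$, so that $\eta'$ will be another valid form.

The first property is independence of a coordinate. Let $o=(-2,-2,-2)$, and for $j\in[3]$ put

$$S_j(G)=\bigl(G(o+e_j)-G(o)\bigr)-\bigl(G(-o)-G(-o-e_j)\bigr).$$

**Lemma 3.** *Let $G,G'$ be diminishing, and suppose that $h=G-G'$ satisfies $h\ge-\eta$ on $Q$. Put*

$$\eta'=S_j(G)+S_j(G')+h(o)+h(o+e_j)+2\eta.$$

*Then $\eta'\ge0$, and $|h(x)-h(x')|\le\eta'$ whenever $x,x'\in X\cap[0,1]^3$ differ only in coordinate $j$.*

*Proof.* The slope of $G$ along $e_j$ is non-increasing in each coordinate. Hence $S_j(G)\ge0$, and the slope between $x$ and $x'$ lies between $G(-o)-G(-o-e_j)$ and $G(o+e_j)-G(o)$. The same holds for $G'$. The slope of $h$ is therefore within $S_j(G)+S_j(G')$ of $h(o+e_j)-h(o)$. The last quantity has absolute value at most $h(o)+h(o+e_j)+2\eta$. $\square$

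The second property is vanishing on a plane. This is where the fourth direction is essential. Let $Y=\{-1,0,1,2\}^2$.

**Lemma 4.** *There is an absolute integer constant $c_0$ for which the following hold.*

*(a) Let $p=\sum_{k=1}^4(G_k-G_k')$, where all $G_k,G'_k$ are diminishing, and suppose that $p\ge-\eta$ on $Q$. Let $\pi\colon\mathbb R^2\to\mathbb R^3$ be affine, with $\pi(Y)\subseteq Q$. Put*

$$\eta'=\eta+\sum_{k=1}^4\bigl(E_k(G_k)+E_k(G_k')\bigr)+\sum_{y\in Y}\bigl(p(\pi(y))+\eta\bigr).$$

*Then $\eta'\ge0$, and $p\le c_0\eta'$ on $Q\cap\pi([-1,1]^2)$.*

*(b) Every polynomial of degree at most two equals $\sum_{k=1}^4(G_k-G'_k)$ for smoothly diminishing functions satisfying $E_k(G_k)=E_k(G'_k)=0$.*

*Proof.* (a) Every summand of $\eta'$ is non-negative. By Lemma 2, the polynomial $\hat p=\sum_k I_k(G_k-G'_k)$ is within $8\eta'$ of $p$ on $Q$. So $|\hat p\circ\pi|\le9\eta'$ on $Y$. Since $\hat p\circ\pi$ has degree at most three, Lagrange interpolation on $Y$ bounds it on $[-1,1]^2$ by an absolute multiple of $\eta'$.

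(b) Consider the linear functions $x_1$, $x_2$, $x_1+x_3$ and $x_2+x_3$. Their values on $(e_1,e_2,e_3,e_4)$ are

$$(1,0,0,1),\qquad(0,1,0,1),\qquad(1,0,1,0),\qquad(0,1,1,0).$$

All values are non-negative, and any two of the functions are both positive on at most one direction. So minus the product of two distinct ones is smoothly diminishing and affine along at least three directions. It therefore has $E_k=0$ for some $k$.

The products $x_1x_2$, $x_1(x_2+x_3)$ and $x_2(x_1+x_3)$ span the mixed monomials. The other three products then supply $x_1^2,x_2^2,x_3^2$. Distribute multiples of the six products among the $G_k$ and $G'_k$ according to sign, and add the affine part to $G_1$. $\square$

### 2.4. Relation to separately permuted parts

Suppose instead that $\mathcal U$ consists of parts $\mathcal U_1,\dots,\mathcal U_d$ which are permuted separately. Fixed elements are parts of size one, so this includes the case $|T|=1$.

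For $x\in[0,1]^d$, let $F(x)=\mathbb E f(A)$. Under exact sampling, $A$ is uniform subject to $|A\cap\mathcal U_i|=x_i|\mathcal U_i|$. Under independent sampling, each element of $\mathcal U_i$ is chosen with probability $x_i$. Consider an inequality

$$\sum_{j=1}^m c_jF(x^j)\ge0. \tag{6}$$

**Proposition 5.** *It is decidable whether (6) holds for all submodular functions in each of the following settings.*

*(a) Sampling is independent, the data are rational, and the parts have arbitrary sizes.*

*(b) Sampling is exact, the sizes, coefficients and points are rational functions of one parameter $n$ with rational coefficients, and (6) is defined and required to hold for every integer $n\ge1$.*

*Proof.* Form the grid $\prod_i\{0,1,x_i^1,\dots,x_i^m\}$. Call a function on a grid *admissible* if it is concave in each coordinate, and its increments in each coordinate are non-increasing in the other coordinates. We claim that (6) holds for submodular functions iff it holds for admissible functions.

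The marking argument of §2.1 shows that $F$ is admissible. Conversely, extend an admissible $G$ to $[0,1]^d$ by piecewise linear interpolation, one coordinate at a time. Each step preserves admissibility. Hence

$$f(A)=G\bigl(|A\cap\mathcal U_1|/|\mathcal U_1|,\dots,|A\cap\mathcal U_d|/|\mathcal U_d|\bigr)$$

is submodular. For exact sampling, $F(x^j)=G(x^j)$. For independent sampling this holds in the limit of large parts, where parts that are only sampled with probabilities $0$ and $1$ may remain singletons. This proves the claim.

The grid has at most $(m+2)^d$ points, so (a) is a finite linear program. In (b), after splitting into cases according to the order of the coordinates, validity is a first-order condition over the reals on $n$. Quantifier elimination [4] describes its solutions as a finite union of intervals with algebraic endpoints. We can then check whether they contain all positive integers. $\square$

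The interpolation step is standard, and we include the proposition to locate the boundary of decidability. Chen and Yeung [5] describe the cone of polymatroids with this symmetry on a given ground set.

## 3. Applications

All problems in this section are co-r.e., since each $n$ can be checked by linear programming. So only hardness needs proof.

We reduce from *two-counter machines*. Such a machine has two counters holding non-negative integers, and finitely many instructions of three kinds:

- increment counter $i$ and go to $q'$;
- if counter $i$ is zero go to $q'$, and otherwise decrement it and go to $q''$;
- halt.

By Minsky [6, Chapter 14], there is a fixed machine for which it is co-r.e.-complete to decide, given $a$, whether it runs forever from the counter values $(a,0)$.

### 3.1. Inequalities on pairs

**Theorem 6.** *Let $|T|=2$. There is a finite set $C$ such that validity of forms is co-r.e.-complete, both for independent and for exact sampling. This remains true for forms which vanish on all modular functions.*

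*Proof.* Fix the machine above and an input $a$. For exact sampling, take $N_0=48^{a+2}$.

**The automaton.** We build a directed graph in which each state $q$ has an *axis* $j(q)\in[3]$, and each edge carries a plane. A *step* leads from $(q,x)$ to $(q',x')$ along an edge $q\to q'$ if $x'\in X$ lies on the plane of that edge, and differs from $x$ only in coordinate $j(q)$.

The value $v$ of counter $i$ is stored as $x_i=48^{-v}$. Each instruction $q$ is a state with axis $3$. An instruction on counter $i$ also has an auxiliary state $q^\circ$ with axis $i$. Halting states have no outgoing edges, and the other edges are as follows.

| Instruction | Edge | Plane |
|---|---|---|
| increment | $q\to q^\circ$ | $x_3=x_i$ |
| | $q^\circ\to q'$ | $x_3=48x_i$ |
| test | $q\to q'$ | $x_3=48(x_i-1)$ |
| | $q\to q^\circ$ | $x_3=48x_i$ |
| | $q^\circ\to q''$ | $x_3=x_i$ |

For exact sampling we add a state $q_\infty$ with axis $3$ and a loop with plane $x_3=x_1$. We join the auxiliary state of each increment to $q_\infty$ by edges with planes $x_3=48x_i+r\delta$, for $1\le r\le47$.

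The automaton starts at the first instruction $q_0$ and the point $x^0=(48^{-a},1,0)$. At a test, the wrong branch would require $x_3=48$ or $x_3\le-47$, and both are impossible in $\Delta$. For independent sampling the run is therefore deterministic, stays in $[0,1]^3$, and follows the machine.

For exact sampling there is one difference. If $x_3/\delta$ is not divisible by $48$ during an increment, the run moves to $q_\infty$ and stays there forever. It is still deterministic and stays in $[0,1]^3$. If the machine halts and $n$ is a large enough power of $48$, this never happens.

We parametrize the three kinds of planes by

$$(x_i,x_3)=(y_1,y_1),\qquad (y_1/48,\;y_1+r\delta),\qquad(1+y_1/48,\;y_1),$$

with $y_2$ as the remaining coordinate, and with $r\delta=0$ for the planes in the table. Each parametrization $\pi$ maps $Y$ into $Q$. Moreover, $\pi([-1,1]^2)$ contains the part of the plane lying in $[0,1]^3$.

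**The inequality.** For each state $q$, take two unknowns and let $h_q$ be their difference. For each edge $e$, take eight unknowns and combine them into $p_e$ as in Lemma 4. Impose

$$h_q\ge0,\qquad p_e\ge0,\qquad h_{q'}+p_e\ge2h_q\quad\text{for each edge }e\colon q\to q'. \tag{7}$$

After moving the negative terms across, these constraints have the shape (3), so Proposition 1 applies. The system, and hence $C$, does not depend on $a$. By adding unused elements, we can use the same $C$ for both kinds of sampling.

Apply Lemma 3 to each $h_q^F$ with $j=j(q)$, and Lemma 4(a) to each $p_e^F$ with the parametrization of its plane, always taking $\eta=D$. Let $D^*$ be the sum of $D$ and all the resulting valid forms $\eta'$. Our inequality is

$$(c_0+3)D^*-h^F_{q_0}(x^0)\ge0. \tag{8}$$

By Proposition 1(c), its left-hand side vanishes on modular functions.

**If the machine runs forever.** Fix $n$ and a submodular $f$. The automaton has an infinite run $(q_t,x^t)$ in $[0,1]^3$. Lemma 3, Proposition 1(a) and Lemma 4(a) give

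$$h^F_{q_t}(x^t)\le h^F_{q_t}(x^{t+1})+D^*\le\tfrac12h^F_{q_{t+1}}(x^{t+1})+\tfrac12(c_0+3)D^*.$$

The functions $h_q^F$ are bounded, so iterating yields (8).

**If the machine halts.** For exact sampling, let $n$ be a large power of $48$. In both cases the run $(q_t,x^t)$ ends at some time $\tau$. Let $\tilde p_e$ be the square of an affine function defining the plane of $e$.

We construct smooth non-negative functions $g_\tau,\dots,g_0$, in this order, with the following properties:

1. $g_t$ does not depend on coordinate $j(q_t)$, is positive at $x^t$, and vanishes at $o$.
2. For each edge $e$ leaving $q_t$, we have on $X$
$$2g_t\le\tilde p_e+\mathbf 1[e\text{ is taken at time }t]\,g_{t+1}.$$

Consider the line through $x^t$ in direction $e_{j(q_t)}$. A zero of $\tilde p_e$ on this line which lies in $X$ gives a step. By determinism, $e$ is then the edge taken and the zero is $x^{t+1}$, where $g_{t+1}>0$. So every right-hand side in property 2 is positive at the points of $X$ on the line. By compactness, they are bounded away from zero at the points of $X$ in a tube around the line. We may take the radius of the tube to be less than $1$, so that it avoids $o$. A small multiple of a bump function supported in the tube, and constant along the line, serves as $g_t$.

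Put

$$h_q=\varepsilon\sum_{t:\,q_t=q}g_t,\qquad p_e=\varepsilon(\tau+1)\tilde p_e.$$

Summing property 2 over $t$ gives (7) on $X$.

It remains to express these functions through smoothly diminishing ones. For $p_e$, use Lemma 4(b). For $h_q$, let

$$\ell_1=2x_2+x_3,\qquad\ell_2=2x_1+x_3,\qquad\ell_3=x_1+x_2.$$

The function $\ell_j$ vanishes on $e_j$ and is positive on the other three directions. With $j=j(q)$, write $h_q=(h_q-\ell_j^2)-(-\ell_j^2)$. Both functions are constant along $e_j$. For small $\varepsilon$, their second derivatives along all pairs of the other directions are negative on $\Delta$.

We now have a solution, and Proposition 1(b) provides a model. Adding a common affine function does not affect $h_q$, $p_e$, $S_j$ or $E_k$. Hence every summand of $D^*$ vanishes in this model, while $h^F_{q_0}(x^0)>0$. So (8) is not valid. $\square$

Adding a modular function makes any counterexample monotone with $f(\emptyset)=0$. Theorem 6 therefore holds for polymatroids as well.

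The shape of (8), in which a non-negative error term controls a potential that doubles along a computation, also appears in Chen's proof that information inequalities are undecidable [7]. We compare the two problems in Appendix A.

### 3.2. Inequalities with an invariant right-hand side

In the examples of [2], the right-hand side involves only sets fixed by the group. Two reductions bring (8) into this shape. Both work on a single ground set.

**Lemma 7.** *Let $A,B$ be random subsets of a non-empty finite set $W$, and let $\bar B=W\setminus B$. Form a ground set from two new elements $s,s'$ and two copies of $W$, and write its subsets as $(\omega;Z,Z')$ with $\omega\subseteq\{s,s'\}$. Let $\Omega=\{\emptyset,\{s,s'\}\}$. Then $\mathbb Eg(A)\ge\mathbb Eg(B)$ for all submodular $g$ iff all submodular $f$ satisfy*

$$
\begin{aligned}
\mathbb E\Bigl[f(\{s\};A,A)+f(\{s'\};B,B)+\sum_{\omega\in\Omega}\bigl(f(\omega;\bar B,B)+f(\omega;W,\bar B)+f(\omega;\emptyset,\bar B)\bigr)\Bigr]&\\
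\ge\sum_{\omega\in\Omega}\ \sum_{Z,Z'\in\{\emptyset,W\}}f(\omega;Z,Z').&
\end{aligned} \tag{9}
$$

*If the first inequality is tight for all modular functions, then so is (9).*

*Proof.* Assume the first inequality. Applying it to $g(Z)=f(\{s\};Z,Z)$, we replace $A$ by $B$ in (9). Inequality (1) then gives

$$
\begin{aligned}
f(\{s\};B,B)+f(\{s'\};B,B)&\ge\textstyle\sum_{\omega\in\Omega}f(\omega;B,B),\\
f(\omega;B,B)+f(\omega;\bar B,B)&\ge f(\omega;W,B)+f(\omega;\emptyset,B),\\
f(\omega;Z,B)+f(\omega;Z,\bar B)&\ge f(\omega;Z,W)+f(\omega;Z,\emptyset),
\end{aligned}
$$

for $\omega\in\Omega$ and $Z\in\{\emptyset,W\}$. These sum to (9), and they are tight for modular $f$.

Conversely, suppose that $g$ violates the first inequality. Scale it down so that $-g(Z)-|Z|^2$ is submodular, and define

$$
\begin{aligned}
f(\{s\};Z,Z')&=g(Z)+|W|\,|Z\triangle Z'|, & f(\emptyset;Z,Z')&=M(|Z|+|Z'|)-|Z||Z'|,\\
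f(\{s'\};Z,Z')&=-g(Z)-|Z|^2, & f(\{s,s'\};Z,Z')&=-M(|Z|+|Z'|).
\end{aligned}
$$

Each of the four functions is submodular in $(Z,Z')$. For large $M$, the squares involving exactly one of $s,s'$ have positive slack. The squares involving both have slack

$$|W|\,|Z\triangle Z'|-|Z|(|Z|-|Z'|)\ge0,$$

with equality when $Z=Z'$. So $f$ is submodular.

For $\omega\in\Omega$, the function $f(\omega;Z,Z')$ is modular in each of $Z,Z'$ separately. All the instances of (1) used above are therefore tight. The left side of (9) minus the right side equals $\mathbb Eg(A)-\mathbb Eg(B)<0$. $\square$

Both sides of (9) have eight terms, and those on the right are distinct deterministic sets. The second reduction replaces them by the four sets in (2).

Let $A$ be a random subset of a finite set $W$, and let $B_1,\dots,B_8$ be distinct subsets of $W$. Put $P=W+d$ for a new element $d$, let $V=\{0,\dots,8\}$ be disjoint from $P$, and let $\mathcal U=P\cup V$. For $Z\subseteq P$ and $J\subseteq V$, write $\langle Z,J\rangle=Z\cup(V\setminus J)$.

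Choose $k\in[8]$ uniformly, put $J_k=\{0,k\}$, and let $R$ be one of the following sets, each with probability $1/8$:

$$
\begin{gathered}
\langle A,\{0\}\rangle,\quad\langle B_k,\{k\}\rangle,\quad\langle P\setminus B_k,J_k\rangle,\quad\langle P,V\setminus J_k\rangle,\\
\langle P\setminus B_k,\emptyset\rangle,\quad\langle\emptyset,V\setminus J_k\rangle,\quad\langle P,V\rangle,\quad\langle\emptyset,V\rangle.
\end{gathered} \tag{10}
$$

**Lemma 8.** *Suppose that $\mathbb E|A|=\mathbb E|B_k|$.*

*(a) If $\mathbb Eg(A)\ge\mathbb Eg(B_k)$ for all submodular $g$, then $R$ satisfies (2) for all submodular $f$.*

*(b) Otherwise, (2) fails for a non-negative submodular $f$ which vanishes on all subsets and all supersets of $V$.*

*Proof.* (a) The function $r(Z,J)=f(\langle Z,J\rangle)$ is submodular in each argument. By assumption we may replace $A$ by $B_k$ in (10). Now add the inequalities

$$
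\begin{aligned}
r(B_k,\{0\})+r(B_k,\{k\})&\ge r(B_k,J_k)+r(B_k,\emptyset),\\
r(B_k,J_k)+r(P\setminus B_k,J_k)&\ge r(P,J_k)+r(\emptyset,J_k),\\
r(P,J_k)+r(P,V\setminus J_k)&\ge r(P,V)+r(P,\emptyset),\\
r(B_k,\emptyset)+r(P\setminus B_k,\emptyset)&\ge r(P,\emptyset)+r(\emptyset,\emptyset),\\
r(\emptyset,J_k)+r(\emptyset,V\setminus J_k)&\ge r(\emptyset,V)+r(\emptyset,\emptyset).
\end{aligned}
$$

Together with the last two sets in (10), they give $8\,\mathbb Ef(R)\ge2\bigl(f(P)+f(\mathcal U)+f(V)+f(\emptyset)\bigr)$.

(b) Let $g$ be a counterexample. By adding a constant and giving $d$ a suitable modular weight, extend it to $P$ so that $g(\emptyset)=g(P)=0$. Choose modular functions $g_k$ with $g_k(\emptyset)=g_k(P)=0$ and $g_k(B_k)=g(B_k)$. Define

$$h(Z,\{0\})=g(Z),\qquad h(Z,\{k\})=-g_k(Z),\qquad h(Z,J)=0\ \text{ if }|J|\ne1.$$

This function is submodular in $Z$. We add a correction to make it submodular in $J$.

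Let $\varphi_k(Z)$ count the pairs $u\in Z$, $v\in P\setminus Z$ which lie both inside or both outside $B_k$. Let $\psi_k(Z)=\varphi_k(Z)+|Z\setminus B_k|\,|B_k\setminus Z|$. Both are directed cut functions. The zeros of $\varphi_k$ are $\emptyset,B_k,P\setminus B_k,P$, and the zeros of $\psi_k$ are $\emptyset,B_k,P$. Put

$$H(Z,J)=\sum_{k=1}^8\Bigl(\psi_k(Z)\,\mathbf 1[k\in J,\,0\notin J]+\varphi_k(Z)\,\mathbf 1[k\in J]\,(81-|J|^2)\Bigr).$$

The function $\mathbf 1[k\in J](81-|J|^2)$ is non-negative. Its slack is at least $2$ on squares whose top contains $k$, and zero on all others. So $H$ is submodular in each argument.

We claim that $h+MH$ is submodular in $J$ for large $M$. For $Z\in\{\emptyset,P\}$ it vanishes identically. For any other $Z$, there are two kinds of squares in $V$.

- *The top contains distinct $k,l\in[8]$.* Since $B_k\ne B_l$ and neither contains $d$, we have $\varphi_k(Z)+\varphi_l(Z)>0$. So $H$ has positive slack.
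- *The top is $J_k$.* If $Z\ne B_k$, then $\psi_k(Z)>0$, and $H$ has positive slack. If $Z=B_k$, the slack of $h$ is $g(B_k)-g_k(B_k)=0$.

This proves the claim. Finally, define

$$f(\langle Z,J\rangle)=|Z||J|+\varepsilon\bigl(h(Z,J)+MH(Z,J)\bigr).$$

The first summand has slack $1$ on squares with one element from each of $P,V$, and slack $0$ on the others. Also, $f$ vanishes when $Z$ or $J$ is empty, that is, on the subsets and supersets of $V$. So for small $\varepsilon>0$, the function $f$ is submodular and non-negative.

Since $\mathbb E|A|=\mathbb E|B_k|$, the summand $|Z||J|$ satisfies (2) with equality. The function $H$ vanishes on all sets in (10), and both $h$ and $H$ vanish on $\emptyset,P,V,\mathcal U$. Hence the left side of (2) minus the right side equals $\frac\varepsilon8\bigl(\mathbb Eg(A)-\mathbb Eg(B_k)\bigr)<0$. $\square$

**Theorem 9.** *Let $|T|=4$. There are finite sets $V\subseteq C$ for which the following problem is co-r.e.-complete, for each kind of sampling: given a symmetric random set $R$, decide whether (2) holds with $P=\mathcal U\setminus V$ for all $n$ and all submodular $f$.*

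*Proof.* The form in (8) vanishes on constants, so its positive and negative coefficients have the same total. After normalizing, (8) reads $\mathbb Eg(A)\ge\mathbb Eg(B)$ for symmetric random sets $A,B$. It is tight for modular functions.

For each $n$, apply Lemma 7 and then Lemma 8. The hypothesis of the latter holds because (9) is tight for cardinality. The constructions double each block, act on all blocks in the same way, and use a fixed number of fixed elements. So the resulting $R$ is a symmetric random set with the same kind of sampling. It satisfies (2) for all $n$ and $f$ iff (8) is valid. $\square$

### 3.3. Random set algorithms

A *random set algorithm* over $T$ is given by finitely many rational distributions on $2^T$, together with rational probabilities for choosing among them. On the ground set $[n]\times T$, it picks one distribution, samples the $n$ blocks independently from it, and outputs the resulting set $R$. It makes no queries to $f$.

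The algorithm has *approximation ratio at least $\theta$* if $\mathbb Ef(R)\ge\theta\max f$ for every $n$ and every non-negative submodular $f$.

**Theorem 10.** *There is a finite set $T$ such that it is co-r.e.-complete to decide whether a given random set algorithm over $T$ has approximation ratio at least $1/12$.*

*Proof.* Let $R_1$ be an instance constructed in Theorem 9, with independent sampling.

We first remove the fixed elements. Give every block its own copy of $C$, and let $R_1$, $P$ and $V$ contain all copies of each of their fixed elements. If (2) was valid, it remains valid, since we can restrict $f$ to the sets in which copies appear together. If it was not, we let the function of Lemma 8(b) ignore all copies of $C$ except the first. It still vanishes on the subsets and supersets of $V$.

Let $R_2$ be a uniformly random subset of $V$, and let $R_3$ be a uniformly random superset of $V$. The algorithm outputs each of $R_1,R_2,R_3$ with probability $1/3$.

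Suppose that $R_1$ satisfies (2). Let $f$ be non-negative and submodular, with maximizer $\mathcal O$. Then $\mathbb Ef(R_1)\ge\frac14f(P)$. Inequality (2) for uniformly random sets [1] gives

$$\mathbb Ef(R_2)\ge\tfrac14f(\mathcal O\cap V),\qquad\mathbb Ef(R_3)\ge\tfrac14f(\mathcal O\cup V).$$

Since $\mathcal O\cap P=P\cap(\mathcal O\cup V)$, submodularity and non-negativity imply

$$f(\mathcal O)\le f(\mathcal O\cap P)+f(\mathcal O\cap V)\le f(P)+f(\mathcal O\cup V)+f(\mathcal O\cap V).$$

Hence $\mathbb Ef(R)\ge\frac1{12}f(\mathcal O)$.

Otherwise, for some $n$ the function from Lemma 8(b) vanishes on $R_2$ and $R_3$, and satisfies $\mathbb Ef(R_1)<\frac14f(P)$. For this function, $\mathbb Ef(R)<\frac1{12}f(P)\le\frac1{12}\max f$. $\square$

**Comments.** (1) A co-r.e.-complete set is not recursively enumerable. So for every sound proof system with mechanically checkable proofs, some random set algorithm has ratio at least $1/12$ although the system cannot prove it. Likewise, no computable function of an invalid form bounds the smallest $n$ at which it fails.

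(2) The violations we construct can be arbitrarily small, so Theorem 10 does not rule out approximating the ratio. The set $C$ in Theorem 6 is large, and we do not know whether validity is decidable when $|T|=2$ and $C$ is empty.

## Appendix A. Other undecidable problems about inequalities

**Inequalities for all sizes.** Hatami and Norine [8] prove that linear inequalities between homomorphism densities, required to hold for all graphs, are undecidable. Debus and Schabert [9] prove the same for non-negativity of symmetric functions in every number of variables. Both problems can express products of the basic quantities. In our problem, the inequality and the conditions on $f$ are linear at every size.

**Information inequalities.** Entropy functions form a subclass of the submodular functions. Li [10] shows that conditional inequalities on this subclass are undecidable, and Chen [7] removes the conditions. In those problems the ground set is given and the alphabets are unbounded. Chen's validity argument extends the random variables to a long Markov chain, an operation which is not available for general submodular functions. Here the functions are arbitrary submodular functions, and the unbounded quantity is the number of blocks.
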